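# Dropout for Matrix Factorization with an Arbitrary Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout in a matrix factorization is equivalent to regularization by the squared nuclear norm. This equivalence needs the map that follows the mask to be linear, whereas a nonlinear network can tell which units were dropped and compensate for them. We analyze dropout with weight decay when the second factor may depend on the mask. For Gaussian inputs, this is the same as a noisy linear layer followed by dropout and an *arbitrary* nonlinear network. For every data matrix $X$, width and dropout rate, we bound the objective from below by a convex problem with an explicit spectral regularizer. With a dropout rate adapted to the width, the bound is attained up to $3\varrho^{-1/3}\|X\|_F^2$, where $\varrho$ is the stable rank of $X$. The regularizer interpolates between the squared nuclear norm and a non-convex penalty that vanishes exactly on low-rank matrices. The optimal factors also change character. With a linear decoder, every unit may carry an equal share of every principal direction. With an arbitrary decoder in high dimension, the units must specialize to separate parts of the spectrum.

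## 1 Introduction

Dropout [1] trains a network while keeping each hidden unit only with probability $\theta$. It was designed to stop units from relying on one another, and a basic theoretical question is which deterministic problem it solves.

Cavazza et al. [2] studied this question for the factorization $X\approx UV^\top$ with $d$ columns. They showed that duplicating columns makes dropout at a fixed rate disappear. They repaired this with a keep probability $\theta(d)$ of order $1/d$, and obtained the squared nuclear norm as the convex envelope of the induced regularizer. They hoped that the regularizer itself would be a better surrogate for the rank, but it turned out to equal its envelope [4].

Their calculation and its extensions rest on the output being linear in the mask. This is true for dropout on the last hidden layer. At an earlier layer it is false, because the layers that follow can detect the missing units and reweight the others.

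Here we give those layers unlimited power. In matrix terms, $U$ is shared by all masks $r\in\{0,1\}^d$, while the second factor $V_r$ may depend on $r$. The objective becomes an average of $2^d$ matrix inverses, and the bias-variance calculation no longer evaluates it.

**Paper contributions.** We show that the optimum is nevertheless governed by an explicit formula.

1. We prove a lower bound, valid at every finite size, on the weight needed to transmit a prescribed fraction of each direction through dropout (Theorem 2).
2. We derive a spectral regularizer from it and solve the resulting convex problem. Strong weight decay gives back the squared nuclear norm. Weak weight decay gives a penalty that vanishes exactly when the rank is at most $\theta d$ (Propositions 3–5).
3. We prove that the bound is asymptotically exact as the stable rank grows. This holds for every spectrum under the adaptive rate of [2], and under an explicit width condition at a fixed rate (Theorem 6 and Corollary 7).
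4. We determine the mean output of the minimizers and the directions and norms of their columns. The columns are approximate singular vectors of $X$ (Theorem 9).

**Paper outline.** Section 2 discusses earlier work. Sections 3–6 state the results, Section 7 works out an example and Section 8 concludes. Proofs not given in the text are in the Supplementary Material.

## 2 Related Work

The link between dropout and the nuclear norm appears in [2, 3]. Mianjy, Arora and Vidal [4] made it exact at finite width by rotating the factors until all columns have equal norm. It was extended to deep linear networks [5], to structured masks and the last layer of a nonlinear network [6], and to matrix completion and two-layer ReLU networks [7]. In all of these, the map after the mask is linear. Nonlinear layers after the mask are usually treated by Taylor expansion [8]. The scaling $\theta\asymp1/d$ is also the one under which the dropout penalty survives in the mean-field limit [9].

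Decoders that know the erasures are standard in frame theory [10]. For white sources, Haikin, Zamir and coauthors conjectured that equiangular tight frames are optimal [11, 12]. Random subsets of such frames have a MANOVA spectrum [13], and our formula reduces to the MANOVA value when $XX^\top$ is a multiple of the identity. Bank and Giryes [14] used this connection to argue that dropout favors equiangular encoders. Colored sources with unitary encoders were studied in [15].

Our subject is a general spectrum and an unrestricted encoder. This case cannot be reduced to the white one by splitting the spectrum, since one column may serve several parts of it. That such sharing does not help is the content of our lower bound. Nested dropout [16] also aligns units with principal directions, but does so by giving the units different rates.

Our proofs use three standard devices. Leave-one-out identities give distribution-free lower bounds for least squares in [17]. The inequality $\operatorname{tr}(KA^{-1}KA)\ge\operatorname{tr}K^2$ is a form of Fiedler's inequality. Differentiating a Haar average along a rotation is the loop-equation method of random matrix theory.

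## 3 Dropout Criterion with an Arbitrary Decoder

Fix $X\in\mathbb R^{m\times n}$, $0<\theta<1$ and $\lambda>0$. Write $XX^\top=\sum_{j=1}^m\sigma_j^2\ell_j\ell_j^\top$, with orthonormal $\ell_j$ and $\sigma_1\ge\dots\ge\sigma_m\ge0$. Let $r_1,\dots,r_d$ be independent Bernoulli$(\theta)$ variables and $D=\operatorname{diag}(r)$. For $U=[u_1,\dots,u_d]\in\mathbb R^{m\times d}$ and a family $V=(V_r)$ of $n\times d$ matrices, define

$$J(U,V)=\mathbb E\Big[\|X-UDV_r^\top\|_F^2+\lambda\|UD\|_F^2+\lambda\|V_rD\|_F^2\Big].\tag{1}$$

If $V_r$ is not allowed to depend on $r$, rescaling both factors by $\sqrt\theta$ turns (1) into the criterion of [2] with weight decay. By the equalization argument of [4], its minimum for $d\ge\operatorname{rank}X$ is then

$$\min_Y\ \|X-Y\|_F^2+2\lambda\|Y\|_\star+\frac{1-\theta}{\theta d}\|Y\|_\star^2 .\tag{2}$$

We impose no such restriction. Set

$$A=I+\lambda^{-1}UDU^\top,\qquad Q=A^{-1},\qquad M=I-\mathbb E\,Q,$$

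$$F(U)=\operatorname{tr}\big(X^\top(I-M)X\big)+\lambda\theta\|U\|_F^2 .\tag{3}$$

**Proposition 1.** *We have $\min_VJ(U,V)=F(U)$, and the optimal $V$ has mean output $MX$. Moreover, let $\xi\sim N(0,I_m)$, $\eta\sim N(0,I_d)$ and $r$ be independent, and let $h=D(U^\top\xi+\sqrt\lambda\,\eta)$. Then*

$$F(U)=\min_g\ \mathbb E\|X^\top\xi-g(h)\|_2^2+\lambda\theta\|U\|_F^2,\tag{4}$$

*where $g$ ranges over all measurable maps $\mathbb R^d\to\mathbb R^n$.*

*Proof.* For each mask, ridge regression gives

$$\min_{V_r}\ \|X-UDV_r^\top\|_F^2+\lambda\|V_rD\|_F^2=\operatorname{tr}(X^\top QX),\tag{5}$$

with fitted matrix $(I-Q)X$. For (4), note that almost surely $r_k=1$ exactly when $h_k\ne0$, so $h$ determines $r$. Given $r$, the pair $(\xi,h)$ is Gaussian, and the conditional covariance of $\xi$ given $h$ is $Q$. The best $g$ is the conditional mean of $X^\top\xi$, whose error is $\mathbb E\operatorname{tr}(X^\top QX)$. ∎

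**Remark.** Any positive noise variance and weight decay can be brought to the form (4) by rescaling $U$. By universal approximation, the infimum over ReLU networks $g$ is the same.

An eigenvalue $\mu_j$ of $M$ is the fraction of a direction that reaches the output on average, and $\operatorname{tr}M$ counts the effective degrees of freedom. On the set $\mathcal D=\{\mu\in[0,1)^m:\sum_j\mu_j<\theta d\}$, define

$$\Psi(\mu)=\sum_j\frac{\mu_j}{1-\mu_j}+\frac{1-\theta}{\theta d-\sum_j\mu_j}\Big(\sum_j\frac{\mu_j}{\sqrt{1-\mu_j}}\Big)^2 .\tag{6}$$

**Theorem 2.** *For every $U$, the vector $\mu$ of eigenvalues of $M$ lies in $\mathcal D$, and*

$$\theta\|U\|_F^2\ \ge\ \lambda\,\Psi(\mu).$$

The first term of $\Psi$ is the cost without dropout. The second has the form of the last term of (2), except that the expected number of surviving units, $\theta d$, is reduced by the degrees of freedom in use.

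## 4 Connections with Nuclear Norm and Rank Minimization

For $Y\in\mathbb R^{m\times n}$ with singular values $y_1\ge\dots\ge y_m\ge 0$, let

$$\Theta(Y)=\inf_{\mu\in\mathcal D}\ \sum_jy_j^2\,\frac{1-\mu_j}{\mu_j}+\lambda^2\Psi(\mu),\tag{7}$$

with the conventions $0/0=0$ and $y^2/0=\infty$ for $y\neq0$.

**Proposition 3.** *Every pair $(U,V)$ with mean output $Y=\mathbb E[UDV_r^\top]$ satisfies*

$$J(U,V)\ \ge\ \|X-Y\|_F^2+\Theta(Y).\tag{8}$$

*The right side is convex in $Y$, and its infimum is*

$$G=\inf_{\mu\in\mathcal D}\ \sum_j\sigma_j^2(1-\mu_j)+\lambda^2\Psi(\mu).\tag{9}$$

The two ends of the family $\Theta$ are familiar.

**Proposition 4.** *Fix $Y$, $\theta$ and $d$. Then*

$$\lim_{\lambda\to\infty}\big(\Theta(Y)-2\lambda\|Y\|_\star\big)=\frac{1-\theta}{\theta d}\|Y\|_\star^2,$$

$$\lim_{\lambda\to0}\Theta(Y)=\min\Big\{\sum_j\frac{y_j^2}{\mu_j}:\ 0\le\mu_j\le1,\ \sum_j\mu_j\le\theta d\Big\}-\|Y\|_F^2 .$$

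*The second limit is zero if and only if $\operatorname{rank}Y\le\theta d$.*

Under strong weight decay, adapting to the mask is too expensive and we recover (2). Under weak weight decay, the regularizer is a non-convex surrogate for the rank, although the whole objective in (8) stays convex. When $k=\theta d$ is an integer, the minimum in the second limit is the squared spectral $k$-support norm [18]. That norm also appears in [6], where $k$ is the size of a dropped block.

If $\sigma_1\le\lambda$, then $G=\|X\|_F^2=F(0)$, because $\Psi(\mu)\ge\sum_j\mu_j$. **From now on we assume $\sigma_1>\lambda$.**

**Proposition 5.** *For $s>0$, put $t_j=1$ if*

$$\sigma_j^2\le\lambda^2\big(1+(1-\theta)(2s+s^2)\big).\tag{10}$$

*Otherwise let $t_j>1$ be the solution of*

$$t_j^4+(1-\theta)\big(s\,t_j^3+s\,t_j+s^2\big)=\sigma_j^2/\lambda^2 .\tag{11}$$

*Let $\mu_j^*=1-t_j^{-2}$. There is a unique $s>0$ such that*

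$$\sum_j\mu_j^*\,(1+t_j/s)=\theta d .\tag{12}$$

*For this $s$, the vector $\mu^*$ attains (9). With $M^*=\sum_j\mu_j^*\ell_j\ell_j^\top$, the matrix $Y^*=M^*X$ minimizes the right side of (8).*

Thus singular values below the data-dependent threshold (10) are removed, and the others are shrunk nonlinearly.

## 5 Sharpness and the Adaptive Dropout Rate

With $s$, $t_j$ and $\mu_j^*$ as in Proposition 5, define

$$w_j=\frac{\mu_j^*(1+t_j/s)}{\theta},\qquad a_j=\frac{\mu_j^*t_j\big(t_j+(1-\theta)s\big)}{\theta}.\tag{13}$$

By (12), $\sum_jw_j=d$. Our construction gives direction $j$ a share of $w_j$ columns, of total squared norm $\lambda a_j$. It groups directions with neighboring singular values and encodes each group by its own tight frame.

Call $j$ *starved* if $0<w_j<1$. Let $\varrho=\|X\|_F^2/\sigma_1^2$ be the stable rank of $X$.

**Theorem 6.** *For every $X$, $\lambda$, $\theta$ and $d$,*

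$$G\ \le\ \min_{U,V}J(U,V)\ \le\ G+3\varrho^{-1/3}\|X\|_F^2+\theta\sum_{j\ \mathrm{starved}}\sigma_j^2 .\tag{14}$$

*The upper bound holds without its last term if $U$ is allowed one extra column for each starved direction.*

The adaptive rate of [2] removes the last term. For a parameter $0<\bar\theta<1$, that rate is

$$\theta(d)=\frac{\bar\theta}{d-(d-1)\bar\theta}=\frac{c}{d+c},\qquad c=\frac{\bar\theta}{1-\bar\theta},$$

and $d$ is optimized together with the factors.

**Corollary 7.** *Let $\theta=\theta(d)$, and let*

$$G_\infty=\inf_{\substack{\mu\in[0,1)^m\\ \sum_j\mu_j<c}}\ \sum_j\Big(\sigma_j^2(1-\mu_j)+\frac{\lambda^2\mu_j}{1-\mu_j}\Big)+\frac{\lambda^2}{c-\sum_j\mu_j}\Big(\sum_j\frac{\mu_j}{\sqrt{1-\mu_j}}\Big)^2 .$$

*For every $X$, $\lambda$ and $\bar\theta$,*

$$G_\infty\ \le\ \inf_{d,U,V}J(U,V)\ \le\ G_\infty+3\varrho^{-1/3}\|X\|_F^2 .$$

*Moreover, $\operatorname{tr}M<c$ for every $d$ and every $U$.*

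So the adaptive rate bounds the degrees of freedom at every width, whatever network follows the mask. The minimizer in $G_\infty$ is given by Proposition 5, with $1-\theta$ replaced by $1$ and $\theta d$ by $c$.

These upper bounds are informative only when the stable rank is large. For a fixed matrix of any rank, $G$ is still exact to leading order in the number of surviving units.

**Proposition 8.** *Fix $X$ and $\lambda$, and let $G_0=\min_Y\|X-Y\|_F^2+2\lambda\|Y\|_\star$. As $\theta d\to\infty$, uniformly in $\theta$, both $G$ and $\min J$ equal*

$$G_0+\frac{1-\theta}{\theta d}\Big(\sum_{\sigma_j>\lambda}(\sigma_j-\lambda)\sqrt{\lambda/\sigma_j}\Big)^2+O\big((\theta d)^{-2}\big).$$

In particular, the effect of dropout at a fixed rate vanishes as $d\to\infty$, as it does in [2].

## 6 Structure of the Optimal Factors

In problem (2), one may multiply a balanced singular value factorization by rows of a normalized Hadamard matrix, when one of order $d$ exists. The result is optimal, and each of its columns carries the same share of every singular direction. An arbitrary decoder penalizes such factors.

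**Theorem 9.** *Let $\beta\ge\sigma_1/\lambda$, and suppose that*

$$\theta\|U\|_2^2\le\beta^2\lambda,\qquad\max_k\|u_k\|_2^2\le\beta^2\lambda.\tag{15}$$

*Put $\varepsilon=F(U)-G$, and let $\Pi$ be the orthogonal projection onto $\ker M^*$. Then:*

*(a)* $\ \lambda^2\|M-M^*\|_F^2\le\varepsilon$;

*(b)* $\ \theta^2\|\Pi UU^\top\Pi\|_F^2\le9\beta^4\varepsilon$;

*(c)* $\ \theta(1-\theta)\sum_k\|u_k\|_2^2\,\min_{x\in\mathbb R}\|M^*u_k-xu_k\|_2^2\le65\beta^4\varepsilon$;

*(d)* $\ \theta(1-\theta)\sum_k\big(u_k^\top(I-M^*)^{1/2}u_k-\lambda s\big)^2\le4\beta^5\big(\varepsilon+\theta^2\|X\|_F^2\big)$.

*Every minimizer of $F$ satisfies (15) with $\beta=\sigma_1/\lambda$.*

To interpret this, let $m\to\infty$ with $\lambda=1$, $\sigma_1=O(1)$, $\theta d=O(m)$ and $\|M^*\|_F^2\asymp m$. Suppose either that $\theta\to0$, or that $\theta$ is fixed and no direction is starved. Theorem 6 gives $\varepsilon=o(m)$ for every minimizer. By (a), its mean output satisfies $\|MX-Y^*\|_F=o(\|Y^*\|_F)$.

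By Cauchy–Schwarz, Theorem 2 and (a),

$$\theta\sum_k\|u_k\|_2^4\ \ge\ \frac{(\theta\|U\|_F^2)^2}{\theta d}\ \ge\ \frac{(\operatorname{tr}M)^2}{\theta d}\ \gtrsim\ m .$$

Hence (c) says that the normalized columns, weighted by $\|u_k\|_2^4$, become approximate eigenvectors of $M^*$. By (b), a vanishing fraction of $\|U\|_F^2$ lies in the kernel of $M^*$. The other eigenspaces of $M^*$ are singular subspaces of $X$. The units therefore specialize, although the criterion treats them symmetrically.

When $\theta\to0$, part (d) gives $\|u_k\|_2^2\approx\lambda st_j$ for a unit that serves $\sigma_j$. This replaces the equal norms of [4].

**Remark.** Neither error term in (14) can simply be deleted. Take $X=I_m$.

- Let $\theta=1/2$ and $d=2m$. No direction is starved, and $G\to0$ as $\lambda\to0$. By rank, however, $\min J\ge\mathbb E(m-\sum_kr_k)_+\asymp\varrho^{-1/2}\|X\|_F^2$.
- Let $d=m/2$, with $\theta$ and $\lambda<1$ fixed. Then $\operatorname{rank}M\le m/2$, while $M^*$ is a fixed positive multiple of $I$. Part (a) forces a gap of order $m$.

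## 7 A Numerical Example

The following values come from the formulas, not from simulation. Let $\lambda=1$, $\theta=1/2$ and $d=69N$. Let $X$ have three singular values, each of multiplicity $8N$. Equation (12) holds with $s=2$, and the threshold (10) is $\sigma_j^2=5$.

| $\sigma_j^2$ | $t_j$ | $\mu_j^*$ | Columns used | $\Vert u_k\Vert_2^2$ |
|---|---|---|---|---|
| $326$ | $4$ | $15/16$ | $45N$ | $20/3$ |
| $28$ | $2$ | $3/4$ | $24N$ | $3$ |
| $4$ | $1$ | $0$ | $0$ | none |

No direction is starved, so $\min J=437N+O(N^{2/3})$. Weight decay alone gives $G_0\approx381.6N$, and the linear decoder (2) gives about $732.7N$. The arbitrary decoder thus removes about $84\%$ of the cost of dropout. Dropout still eliminates the third group, which weight decay alone would keep.

## 8 Conclusions

We have identified the deterministic problem behind dropout when a linear layer is followed by an unrestricted network. The squared nuclear norm is one end of the resulting family of regularizers, and a rank surrogate is the other. The adaptive rate continues to bound the degrees of freedom, while equalized units give way to specialized ones.

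Two quantitative questions remain open. At a fixed rate with starved directions, we have only the two-sided bound (14). The best exponent of $\varrho$ in that bound lies between $-1/2$ and $-1/3$. Our results concern global minima, and we have not studied whether training reaches them.

## Supplementary Material

Write $z_k=u_k/\sqrt\lambda$, $\nu=\theta(1-\theta)$ and $[B,C]=BC-CB$. Then $A=I+\sum_kr_kz_kz_k^\top$. Since $0\preceq M\prec I$, the deterministic matrix $L=(I-M)^{-1/2}$ is well defined. For $s\ge0$ and $x\in[0,1)$, let

$$\psi_s(x)=\frac{x}{1-x}+(1-\theta)\Big(\frac{2sx}{\sqrt{1-x}}+s^2x\Big).$$

With $t=(1-x)^{-1/2}$,

$$\psi_s'(x)=t^4+(1-\theta)(st^3+st+s^2),\qquad\psi_s''(x)\ge2.\tag{16}$$

Maximizing a quadratic in $s$ shows that, for $\mu\in\mathcal D$,

$$\Psi(\mu)=\max_{s\ge0}\Big(\sum_j\psi_s(\mu_j)-\nu ds^2\Big),\quad\text{attained at}\quad s=\frac{\sum_j\mu_j(1-\mu_j)^{-1/2}}{\theta d-\sum_j\mu_j}.\tag{17}$$

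In particular, $\Psi$ is convex.

### Proofs from Section 3: Dropout Criterion with an Arbitrary Decoder

Let $Q_k^0$ and $Q_k^1$ denote $Q$ with $r_k$ set to $0$ and $1$. Both are independent of $r_k$. Put $p_k=z_k^\top Q_k^0z_k$ and $\gamma_k=z_k^\top LQ_k^0z_k$.

**Lemma A.** *For every $U$ and every $s\ge0$,*

$$\frac\theta\lambda\|U\|_F^2=\operatorname{tr}\psi_s(M)-\nu ds^2+\delta_1+\delta_2,\tag{18}$$

*where*

$$\delta_1=\tfrac12\,\mathbb E\big\|Q^{1/2}[L,A]Q^{1/2}\big\|_F^2,\qquad\delta_2=\nu\sum_k\mathbb E\,\frac{(s-\gamma_k)^2}{1+p_k}.$$

*Proof.* Let $K=L+sI$. The Sherman–Morrison formula is

$$Q_k^1=Q_k^0-\frac{Q_k^0z_kz_k^\top Q_k^0}{1+p_k}.$$

It gives

$$\begin{aligned}z_k^\top KQ_k^1Kz_k&=z_k^\top LQ_k^0Lz_k+2s\gamma_k+s^2p_k-\frac{(\gamma_k+sp_k)^2}{1+p_k}\\&=z_k^\top LQ_k^0Lz_k+s^2-\frac{(s-\gamma_k)^2}{1+p_k}.\end{aligned}$$

Multiply by $\nu$, take expectations and sum over $k$. By independence,

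$$(1-\theta)\sum_k\mathbb E\big[r_k\,z_k^\top KQKz_k\big]=\theta\sum_k\mathbb E\big[(1-r_k)\,z_k^\top LQLz_k\big]+\nu ds^2-\delta_2 .$$

The choice of $L$ gives $\mathbb E[LQL]=I$. Since $\sum_kr_kz_kz_k^\top=A-I$, we obtain

$$(1-\theta)\,\mathbb E\operatorname{tr}\big(KQK(A-I)\big)+\theta\,\mathbb E\operatorname{tr}\big(LQL(A-I)\big)=\frac\theta\lambda\|U\|_F^2+\nu ds^2-\delta_2.\tag{19}$$

Let $B$ be symmetric. In an eigenbasis of $A$, with eigenvalues $\alpha_i$,

$$\operatorname{tr}(BQBA)=\frac12\sum_{i,j}B_{ij}^2\Big(\frac{\alpha_i}{\alpha_j}+\frac{\alpha_j}{\alpha_i}\Big)=\operatorname{tr}B^2+\frac12\big\|Q^{1/2}[B,A]Q^{1/2}\big\|_F^2 .$$

Because $[K,A]=[L,A]$, both $B=K$ and $B=L$ satisfy

$$\mathbb E\operatorname{tr}\big(BQB(A-I)\big)=\operatorname{tr}(B^2M)+\delta_1 .$$

Substitute this in (19), and use $\big((1-\theta)K^2+\theta L^2\big)M=\psi_s(M)$. ∎

**Proof of Theorem 2.** The case $M=0$ is trivial, so let $M\neq0$. Discarding $\delta_1,\delta_2\ge0$ in (18) gives, for all $s\ge0$,

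$$\frac\theta\lambda\|U\|_F^2\ge\operatorname{tr}(L^2M)+(1-\theta)\Big(2s\operatorname{tr}(LM)-s^2(\theta d-\operatorname{tr}M)\Big).$$

Since $\operatorname{tr}(LM)>0$, the right side is bounded in $s$ only if $\operatorname{tr}M<\theta d$. Thus $\mu\in\mathcal D$, and (17) finishes the proof. ∎

### Proofs from Section 4: Connections with Nuclear Norm and Rank Minimization

**Proof of Proposition 3.** Let $R=\mathbb E\big[\|UDV_r^\top\|_F^2+\lambda\|V_rD\|_F^2\big]$. Expanding the square in (1),

$$J(U,V)=\|X-Y\|_F^2-\|Y\|_F^2+R+\lambda\theta\|U\|_F^2 .$$

Apply (5) with an arbitrary matrix $Z$ in place of $X$, and average over $r$. This gives $R\ge2\langle Z,Y\rangle-\operatorname{tr}(Z^\top MZ)$.

Take $Z=(M+\epsilon I)^{-1}Y$ with $\epsilon>0$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $M$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Hence

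$$R\ge\operatorname{tr}\big(YY^\top(M+\epsilon I)^{-1}\big)\ge\sum_j\frac{y_j^2}{\mu_j+\epsilon}.$$

Letting $\epsilon\to0$ and applying Theorem 2 proves (8).

The function $\sum_jy_j^2/\mu_j+\lambda^2\Psi(\mu)$ is jointly convex in $(y,\mu)$. Its infimum over $\mu$ is therefore convex in $y$, and it is invariant under permutations and sign changes. Any such function of the singular values is convex in the matrix [19]. So $\Theta(Y)+\|Y\|_F^2$ is convex, and so is the right side of (8).

Finally, $\|X-Y\|_F^2\ge\sum_j(\sigma_j-y_j)^2$ by Mirsky's inequality, and

$$\min_y\ (\sigma_j-y)^2+y^2\,\frac{1-\mu_j}{\mu_j}=\sigma_j^2(1-\mu_j),\quad\text{attained at }y=\mu_j\sigma_j .$$

Thus the infimum over $Y$ is at least $G$. Conversely, for $\mu\in\mathcal D$, the matrix $Y=\sum_j\mu_j\ell_j\ell_j^\top X$ has value at most the objective of (9) at $\mu$, because $\Psi$ is symmetric. ∎

**Proof of Proposition 4.** Substitute $\zeta_j=\lambda\mu_j/(1-\mu_j)$, so that $\mu_j=\zeta_j/(\lambda+\zeta_j)$. Then

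$$\Theta(Y)-2\lambda\|Y\|_\star=\inf_\zeta\ \lambda\sum_j\frac{(y_j-\zeta_j)^2}{\zeta_j}+\frac{1-\theta}{\theta d-\sum_j\mu_j}\Big(\sum_j\zeta_j\sqrt{1-\mu_j}\Big)^2 .$$

The choice $\zeta=y$ is feasible for large $\lambda$ and gives the required upper limit. Along near-minimizers, the first term is therefore bounded. This forces $\zeta\to y$ and $\mu\to0$, so the second term gives the matching lower limit.

As $\lambda\downarrow0$, $\Theta(Y)$ decreases to $\inf_{\mathcal D}\sum_jy_j^2(1-\mu_j)/\mu_j$. Replacing $\mu$ by $(1-\epsilon)\mu$ shows that this equals the minimum over the closure of $\mathcal D$. It vanishes exactly when one can take $\mu_j=1$ for every nonzero $y_j$, that is, when $\operatorname{rank}Y\le\theta d$. ∎

**Proof of Proposition 5.** By (16), $\mu_j^*$ is the unique minimizer on $[0,1)$ of

$$f_j(x)=\sigma_j^2(1-x)+\lambda^2\psi_s(x),$$

and

$$f_j(x)\ge f_j(\mu_j^*)+\lambda^2(x-\mu_j^*)^2 .\tag{20}$$

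Each $t_j$ is continuous and nonincreasing in $s$. The left side of (12) is thus continuous, and strictly decreasing while it is positive. It tends to infinity as $s\downarrow0$, because $\sigma_1>\lambda$, and it vanishes for large $s$. So (12) has a unique solution.

Equation (12) says that $\mu^*\in\mathcal D$ and that $s$ is the maximizer in (17) at $\mu^*$. For any $\mu\in\mathcal D$, (17) and (20) give

$$\sum_j\sigma_j^2(1-\mu_j)+\lambda^2\Psi(\mu)\ \ge\ \sum_jf_j(\mu_j^*)-\lambda^2\nu ds^2,$$

with equality at $\mu^*$. Hence $\mu^*$ attains (9), and

$$G=\sum_jf_j(\mu_j^*)-\lambda^2\nu ds^2 .\tag{21}$$

The statement about $Y^*$ follows from the last step of the proof of Proposition 3. ∎

### Proofs from Section 5: Sharpness and the Adaptive Dropout Rate

**Lemma B.** *Let $q\ge1$ be an integer. Suppose that $0<\mu<1$, $w\ge1$, $\theta w>\mu$ and*

$$a\ge\frac{\mu(w-\mu)}{(1-\mu)(\theta w-\mu)}.\tag{22}$$

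*Let $e=\lfloor qw\rfloor$, and let $Z$ be $\sqrt a$ times the first $q$ rows of a Haar orthogonal $e\times e$ matrix. For an independent mask $D$ of size $e$,*

$$\mathbb E_{Z,D}\big[I-(I+ZDZ^\top)^{-1}\big]=\tilde\mu I\quad\text{with}\quad\tilde\mu\ge\mu-2/\sqrt q .$$

*Proof.* The law of $Z$ is invariant under left multiplication by orthogonal matrices, so the expectation is a multiple of $I$. It remains to bound its trace.

Fix the set $S$ of kept columns, and let $k=|S|$. In this proof, $z_i$ are the columns of $Z$, $Q=(I+ZDZ^\top)^{-1}$ and $g_{ij}=z_i^\top Qz_j$. Since $ZZ^\top=aI$,

$$T:=\operatorname{tr}(I-Q)=\sum_{i\in S}g_{ii},\qquad B:=\sum_{j\notin S}g_{jj}=a(q-T)-T .$$

For $i\in S$ and $j\notin S$, the rotation

$$(z_i,z_j)\mapsto(z_i\cos\phi+z_j\sin\phi,\ z_j\cos\phi-z_i\sin\phi)$$

preserves the law of $Z$. At $\phi=0$, the derivative of $Q$ is $-Q(z_iz_j^\top+z_jz_i^\top)Q$. Differentiating $\mathbb E_Z\,g_{ij}$ therefore gives

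$$\mathbb E_Z\big[g_{jj}-g_{ii}-g_{ii}g_{jj}-g_{ij}^2\big]=0 .$$

Sum over $i\in S$ and $j\notin S$, and use $\sum_{i\in S}g_{ij}^2=z_j^\top(Q-Q^2)z_j\le g_{jj}$. We get $\mathbb E_Z[B(k-1-T)-(e-k)T]\le0$, which also holds when $k=0$ or $k=e$. Substituting for $B$,

$$\mathbb E_Z\big[a(q-T)(k-1-T)-T(e-1-T)\big]\le0 .$$

The bracket is a convex quadratic in $T$. By Jensen's inequality, the same inequality holds at $\tau=\mathbb E_ZT\in[0,q)$. Since $e-1\le qw$,

$$k-1\le\tau\Big(1+\frac{qw-\tau}{a(q-\tau)}\Big).$$

Because $w\ge1$, the factor in parentheses is nondecreasing in $\tau$. By (22), it is at most $\theta w/\mu$ when $\tau\le q\mu$. Putting $\kappa=\theta qw>q\mu$, we conclude in all cases that

$$q\mu-\tau\le\frac{q\mu}{\kappa}\,(\kappa+1-k)_+ .$$

Now average over $k\sim\operatorname{Bin}(e,\theta)$. We have $\theta e\ge\kappa-1$ and

$$\mathbb E(\theta e-k)_+=\tfrac12\mathbb E|k-\theta e|\le\tfrac12\sqrt\kappa .$$

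Therefore

$$q(\mu-\tilde\mu)\le\frac{q\mu}{\kappa}\Big(2+\frac{\sqrt\kappa}2\Big)\le2+\frac{\sqrt q}2 .$$

This is at most $2\sqrt q$ for $q\ge4$. For $q<4$ the claimed bound is trivial. ∎

**Proof of Theorem 6.** The minimum exists because $F$ is continuous and coercive. The lower bound is Proposition 3.

For the upper bound, (12) and (13) give

$$\sum_jw_j=d,\qquad\theta\sum_ja_j=\Psi(\mu^*).$$

When $\mu_j^*>0$, direct substitution shows that $(\mu_j^*,w_j,a_j)$ satisfies $\theta w_j>\mu_j^*$ and satisfies (22) with equality. All three sequences are nonincreasing in $j$.

Let $m_0$ be the number of indices with $w_j\ge1$. Put $\hat\mu_j=\mu_j^*$ for $j\le m_0$ and $\hat\mu_j=0$ for all larger integers $j$. Fix an integer $q\ge1$.

For each $b\le\lfloor m_0/q\rfloor$, take the matrix of Lemma B with parameters $(\mu_{bq}^*,w_{bq},a_{bq})$. Multiply it by $\sqrt\lambda$ and place it in the span of $\ell_{(b-1)q+1},\dots,\ell_{bq}$. Let $U$ consist of all these columns, padded with zero columns. By monotonicity, at most $d$ columns are used, and $\theta\|U\|_F^2\le\lambda\Psi(\mu^*)$.

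The matrix $A$ is block diagonal in the basis $(\ell_j)$. Writing $j'=q\lceil j/q\rceil$, Lemma B gives

$$\mathbb E_U[\ell_j^\top M\ell_j]\ge\hat\mu_{j'}-2/\sqrt q\qquad\text{for every }j .$$

It follows that

$$\mathbb E_UF(U)-G\le\sum_j\sigma_j^2(\mu_j^*-\hat\mu_j)+\sum_j\sigma_j^2(\hat\mu_j-\hat\mu_{j'})+\frac{2\|X\|_F^2}{\sqrt q}.$$

Only starved indices contribute to the first sum, and for them $\mu_j^*<\theta w_j<\theta$. The second sum is at most

$$(q-1)\,\sigma_1^2\sum_{b\ge1}\big(\hat\mu_{(b-1)q+1}-\hat\mu_{bq}\big)\le(q-1)\,\sigma_1^2 .$$

With $q=\lceil\varrho^{2/3}\rceil$, the last two terms total at most $3\varrho^{-1/3}\|X\|_F^2$. Some realization of $U$ does at least as well as the average, which proves (14).

For the final assertion, replace each positive $w_j$ by $\max(w_j,1)$. Condition (22) is preserved, because its right side decreases in $w$. The same construction now has no starved index, and it uses at most one extra column for each index that was starved. ∎

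**Proof of Corollary 7.** For $\theta=c/(d+c)$,

$$\theta d=\frac{cd}{d+c}<c,\qquad\frac{1-\theta}{\theta d-\sum_j\mu_j}=\frac1{c-(1+c/d)\sum_j\mu_j}.$$

As $d\to\infty$, the domain in (9) increases to that of $G_\infty$, and the objective decreases pointwise to that of $G_\infty$. Hence $G\downarrow G_\infty$. The last term of (14) is at most $\theta(d)\|X\|_F^2$, which tends to zero. The bound on $\operatorname{tr}M$ follows from Theorem 2. ∎

**Proof of Proposition 8.** Let $\kappa=\theta d$. Put $t_j^\circ=\max(1,\sqrt{\sigma_j/\lambda})$, $\mu_j^\circ=1-(t_j^\circ)^{-2}$ and $b=\sum_j\mu_j^\circ t_j^\circ$. The number $\mu_j^\circ$ minimizes $\sigma_j^2(1-x)+\lambda^2\psi_0(x)$, and these minima sum to $G_0$. The claimed value is $G_0+\lambda^2(1-\theta)b^2/\kappa+O(\kappa^{-2})$.

For the lower bound, use (17) with $s=b/\kappa$. Bound the convex function $x/\sqrt{1-x}$ below by its tangent at $\mu_j^\circ$, and use $\psi_0''\ge2$. Minimizing the resulting quadratics gives

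$$G\ge G_0+\lambda^2(1-\theta)(2sb-\kappa s^2)-O(s^2),$$

which is the claimed value.

For the upper bound, give each direction with $\sigma_j>\lambda$ a total of $e_j=\lfloor d\mu_j^\circ t_j^\circ/b\rfloor$ identical columns $\sqrt\lambda\,z$. Take $z$ parallel to $\ell_j$, with $\theta e_j\|z\|_2^2=(t_j^\circ)^2-1$. If $k$ of these columns survive, the corresponding eigenvalue of $A$ is

$$(t_j^\circ)^2(1+\chi),\qquad\chi=\mu_j^\circ\Big(\frac{k}{\theta e_j}-1\Big)\ge-\mu_j^\circ .$$

Binomial moments give $\mathbb E\chi=0$, $\mathbb E\chi^2=(\mu_j^\circ)^2(1-\theta)/(\theta e_j)$ and $|\mathbb E\chi^3|+\mathbb E\chi^4=O(\kappa^{-2})$. Now use

$$\frac1{1+\chi}=1-\chi+\chi^2-\chi^3+\frac{\chi^4}{1+\chi}.$$

Since $\sigma_j^2=\lambda^2(t_j^\circ)^4$ for these directions,

$$F(U)=G_0+\lambda^2(1-\theta)\sum_{\sigma_j>\lambda}\frac{(\mu_j^\circ t_j^\circ)^2}{\theta e_j}+O(\kappa^{-2}).$$

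As $\theta e_j=\kappa\mu_j^\circ t_j^\circ/b+O(1)$, this is again the claimed value. We conclude from $G\le\min J\le F(U)$. ∎

### Proofs from Section 6: Structure of the Optimal Factors

**Proof of Theorem 9.**

*Bounds for minimizers.* Let $U$ minimize $F$, and let $y$ be a unit vector. Replace $U$ by $(I-yy^\top)U$ and keep $V$. The squared error increases by at most $\|X^\top y\|_2^2\le\sigma_1^2$, and the penalty decreases by $\lambda\theta\|U^\top y\|_2^2$. Hence $\lambda\theta\|U\|_2^2\le\sigma_1^2$.

Next, set $u_k$ to zero. This adds $\theta\,\mathbb E[Q_k^0-Q_k^1]\succeq0$ to $I-M$, and

$$\operatorname{tr}(Q_k^0-Q_k^1)=\frac{z_k^\top(Q_k^0)^2z_k}{1+p_k}\le1 .$$

So the first term of (3) increases by at most $\theta\sigma_1^2$, while the second decreases by $\lambda\theta\|u_k\|_2^2$. Hence $\lambda\|u_k\|_2^2\le\sigma_1^2$.

*Part (a).* Let $M$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $\omega_i$. The matrix $\pi_{ij}=\langle\omega_i,\ell_j\rangle^2$ is doubly stochastic, and

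$$\sum_{i,j}\pi_{ij}(\mu_i-\mu_j^*)^2=\|M-M^*\|_F^2 .$$

Lemma A, with the $s$ of Proposition 5, gives

$$F(U)=\sum_{i,j}\pi_{ij}f_j(\mu_i)-\lambda^2\nu ds^2+\lambda^2(\delta_1+\delta_2).$$

By (20) and (21),

$$\varepsilon\ge\lambda^2\big(\|M-M^*\|_F^2+\delta_1+\delta_2\big).\tag{23}$$

This proves (a).

For the remaining parts, let $P_k=z_kz_k^\top$ and $\Sigma=\theta\sum_kP_k$. Recall that $\beta\ge1$. Assumption (15) gives

$$\|P_k\|_2\le\beta^2,\qquad\Sigma\preceq\beta^2I,\qquad\nu\sum_kP_k^2\preceq\beta^2\Sigma\preceq\beta^4I .\tag{24}$$

*Part (b).* By (24), $\mathbb E(A-I)^2=\Sigma^2+\nu\sum_kP_k^2\preceq2\beta^2\Sigma$. For $x\ge0$ and any $\alpha$,

$$\frac{x}{1+x}\ge2\alpha x-\alpha^2x(1+x).$$

Apply this to $A-I$ with $\alpha=1/(3\beta^2)$ and take expectations. We get $M\succeq\Sigma/(3\beta^2)$. Hence

$$0\preceq\theta\,\Pi UU^\top\Pi\preceq3\beta^2\lambda\,\Pi(M-M^*)\Pi .$$

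Taking Frobenius norms and using (a) proves (b).

*Part (c).* Let $\bar r_k=r_k-\theta$, and define

$$C_k=[L,P_k],\qquad C=\sum_k\bar r_kC_k,\qquad v=\mathbb E\|C\|_F^2=\nu\sum_k\|C_k\|_F^2 .$$

Since $C=[L,A]-\mathbb E[L,A]$, Cauchy–Schwarz gives

$$v=\mathbb E\langle[L,A],C\rangle\le\sqrt{2\delta_1}\,\big(\mathbb E\|A^{1/2}CA^{1/2}\|_F^2\big)^{1/2}\le\sqrt{2\delta_1}\,\big(\mathbb E\|AC\|_F^2\big)^{1/2}.\tag{25}$$

The last step uses the antisymmetry of $C$ and $\alpha_i\alpha_j\le(\alpha_i^2+\alpha_j^2)/2$ in an eigenbasis of $A$.

Write $A=I+\Sigma+\Delta$, where $\Delta=\sum_k\bar r_kP_k$. Then

$$\Delta C=\nu\sum_kP_kC_k+\sum_k(\bar r_k^2-\nu)P_kC_k+\sum_{k<l}\bar r_k\bar r_l\,(P_kC_l+P_lC_k).$$

The random variables $1$, $\bar r_k^2-\nu$ and $\bar r_k\bar r_l$ are mutually orthogonal, and $\mathbb E(\bar r_k^2-\nu)^2\le\nu$. By (24), the mean squared Frobenius norms of the three sums are at most, respectively,

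$$\Big\|\nu\sum_kP_k^2\Big\|_2\,v\le\beta^4v,\qquad\nu\sum_k\|P_kC_k\|_F^2\le\beta^4v,\qquad2\nu^2\sum_{k,l}\|P_kC_l\|_F^2\le2\beta^4v .$$

Thus $(\mathbb E\|AC\|_F^2)^{1/2}\le(1+\beta^2+2\beta^2)\sqrt v\le4\beta^2\sqrt v$. By (25), $v\le32\beta^4\delta_1$.

We have $M=I-L^{-2}$, and $x\mapsto1-x^{-2}$ is $2$-Lipschitz on $[1,\infty)$. Comparing entries in an eigenbasis of $L$ gives

$$\nu\sum_k\|[M,P_k]\|_F^2\le4v\le128\beta^4\delta_1 .$$

For any symmetric $B$,

$$\|[B,P_k]\|_F^2=2\|z_k\|_2^2\min_x\|Bz_k-xz_k\|_2^2\le2\operatorname{tr}(BP_k^2B).\tag{26}$$

By (24) and (26), $\nu\sum_k\|[M-M^*,P_k]\|_F^2\le2\beta^4\|M-M^*\|_F^2$. The triangle inequality, Cauchy–Schwarz and (23) now give

$$\nu\sum_k\|[M^*,P_k]\|_F^2\le130\beta^4\big(\delta_1+\|M-M^*\|_F^2\big)\le130\beta^4\varepsilon/\lambda^2 .$$

By the equality in (26), this is (c).

*Part (d).* Let $N=(I-M)^{1/2}$ and $N^*=(I-M^*)^{1/2}$. We have $N=L\,\mathbb EQ$ and $Q_k^1z_k=Q_k^0z_k/(1+p_k)$. Therefore

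$$z_k^\top Nz_k=\mathbb E\Big[\gamma_k\Big(1-\frac{\theta p_k}{1+p_k}\Big)\Big],$$

and so

$$|z_k^\top N^*z_k-s|\le\mathbb E|\gamma_k-s|+\theta s+|z_k^\top(N-N^*)z_k| .$$

We bound the three terms separately. First, $1+p_k\le2\beta^2$, so

$$\nu\sum_k(\mathbb E|\gamma_k-s|)^2\le2\beta^2\delta_2 .$$

Second, by (12) and (11),

$$\nu d\,\theta^2s^2=\theta^2(1-\theta)\sum_j\mu_j^*(s^2+st_j)\le\theta^2\|X\|_F^2/\lambda^2 .$$

Third, $t_j^2\le\beta$ by (11), and $|\sqrt{1-\mu_i}-\sqrt{1-\mu_j^*}|\le t_j|\mu_i-\mu_j^*|$. Squaring and summing with the weights $\pi_{ij}$ gives $\|N-N^*\|_F^2\le\beta\|M-M^*\|_F^2$. By (24),

$$\nu\sum_k\big(z_k^\top(N-N^*)z_k\big)^2\le\beta^5\|M-M^*\|_F^2 .$$

The triangle inequality and Cauchy–Schwarz combine these bounds into

$$\nu\sum_k(z_k^\top N^*z_k-s)^2\le(2\beta^2+1+\beta^5)\Big(\delta_2+\frac{\theta^2\|X\|_F^2}{\lambda^2}+\|M-M^*\|_F^2\Big).$$

Multiplying by $\lambda^2$ and using (23) proves (d). ∎
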